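\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\lmin{\lambda_{\min}}
\def\lmax{\lambda_{\max}}
\def\Lmax{L_{\max}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\RK}{\mbox{\sc RK}}
\newcommand{\CG}{\mbox{\sc CG}}
\newcommand{\AsyRK}{\mbox{\sc AsyRK}}
\newcommand{\ExRK}{\mbox{\sc ExRK}}
\newcommand{\hogwild}{{\sc Hogwild!}}

\title{An Asynchronous Kaczmarz Algorithm with\\ Linear Speedup Beyond the Stable Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lock-free randomized Kaczmarz methods for a consistent system $Ax=b$, where
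$A\in\R^{m\times n}$ has unit rows, stop gaining speed at about
$m/\lmax(A^TA)$ threads. We give a lock-free variant for which the largest
\emph{eigenvalue} of $A^TA$ in this limit is replaced by the largest
\emph{diagonal entry}. When the columns have comparable norms, the new limit is
of order $n$, whatever the spectrum. The method uses atomic read-modify-write
operations on one or two words. Linear speedup is proved for schedules that are
independent of the random choices and run the threads at comparable speeds,
provided that $A$ has full column rank and its rows have comparable, at least
logarithmic, numbers of nonzeros. A more general bound covers all consistent
systems and all bounded-delay schedules that are independent of the random
choices. Under any schedule at all, even an adaptive one with unbounded delays,
the expected squared error never exceeds twice its initial value.
\end{abstract}

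\section{Introduction}

Our subject is the parallel solution of a consistent linear system
\begin{equation}\label{eq:problem}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m .
\end{equation}
The rows $a_i^T$ of $A$ have unit norm and at most $\mu$ nonzeros each. The
randomized Kaczmarz algorithm ($\RK$) draws $i$ uniformly and sets
\begin{equation}\label{eq:rk}
x\leftarrow x-(a_i^Tx-b_i)\,a_i .
\end{equation}
Let $\lmin$ and $\lmax$ be the smallest nonzero and the largest eigenvalue of
$A^TA$. Each step multiplies the expected squared distance to the solution set
by at most $1-\lmin/m$ \citep{SV09}, so $O(\mu m/\lmin)$ memory operations
suffice to halve it.

\citet{LWS14} parallelized \eqref{eq:rk} in the manner of \hogwild\
\citep{Niu11}. In their algorithm $\AsyRK$, uncoordinated threads read a shared
vector, compute the residual of a random row, and write a correction. They give
$O(m/\lmax)$ as the number of threads that can be used with nearly linear
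speedup. The ratio $m/\lmax$ is the \emph{stable rank} of $A$. It is large for
centered random matrices, but it can be very small. If all nonzeros of $A$
equal $\mu^{-1/2}$ and the columns have equal norms, the stable rank is
$n/\mu$, so a matrix of density $1\%$ supports about a hundred threads however
large it is. The limit is not a weakness of the analysis. Beyond it, the
steplength has to shrink in proportion to the number of threads, or the
iteration can diverge (Section~\ref{sec:cmp}).

We show that this limit can be avoided by not reading a whole row before
writing. In our \emph{exchange} algorithm ($\ExRK$), a thread keeps private
copies of the components in its row, along with their residual. In one atomic
operation it corrects a single component of $x$ and learns that component's
previous value, which it uses to refresh the residual. The roles of read and
write are matched so that the interference between threads cancels exactly in
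a suitable energy function.

Let $\Lmax$ be the largest diagonal entry of $A^TA$. Suppose that $A$ has full
column rank, that $\mu$ is at least logarithmic in the problem parameters, and
that $P$ threads run at comparable speeds on a schedule independent of the
random choices. Then $\ExRK$ needs
\[
O\!\left(\mu\,\frac{m+P\Lmax}{\lmin}\right)
\]
memory operations in total per halving of the error bound. The largest
eigenvalue does not appear. The work therefore stays at the serial bound up to
$m/\Lmax$ threads. This number is never smaller than the stable rank, and in
the example above it is $n$ rather than $n/\mu$. We also prove three
accompanying results.
\begin{itemize}
\item The iterates of $\ExRK$ stay bounded for any number of threads and any
scheduler, including one that sees the random choices and stalls threads
indefinitely.
\item On an explicit family of systems, $\ExRK$ with $n$ equally fast threads
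is faster by a factor of order $n^{1/3}$ than every method that works in rounds
with one thread per row. This class includes $\CG$ and accelerated Kaczmarz
methods.
\item When $\Lmax=O(1)$, an outer loop with one barrier per iteration solves
least-squares problems at the accelerated rate, up to a logarithm, on as many
as $m+n$ threads scheduled as above.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:alg}
specifies the algorithm, and Section~\ref{sec:main} states the convergence
results. Section~\ref{sec:cmp} compares $\ExRK$ with other methods,
Section~\ref{sec:incon} treats inconsistent systems, and
Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\subsection*{Notation and Assumption}

\begin{itemize}
\item $x_t$ is component $t$ of $x$, and $e_t$ is the corresponding unit
vector. Superscripts denote time: $x^j$ is the shared vector just before
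operation $j$.
\item $\dist(x)$ is the Euclidean distance from $x$ to the solution set of
\eqref{eq:problem}.
\item $\mu$ and $\nu$ are the largest numbers of nonzeros in a row and in a
column of $A$.
\item $\Lmax:=\max_t\|Ae_t\|^2$, and $\lambda:=\min\{\lmin,\,m/n\}$.
\item $C$ is an absolute constant whose value may change from line to line.
\end{itemize}
The trace of $A^TA$ is $m$, so $\lambda=\lmin$ whenever $A$ has full column
rank. The trace and the inequality $(a_i^Tx)^2\le\mu\sum_t a_{it}^2x_t^2$ also
give
\begin{equation}\label{eq:chain}
\lambda\le m/n\le\Lmax\le\lmax\le\mu\Lmax .
\end{equation}

\begin{assumption}\label{ass:A}
The system \eqref{eq:problem} has a solution, and $\|a_i\|=1$ for every $i$.
\end{assumption}

\section{Related Work}\label{sec:related}

Among synchronous methods, the simplest averages several projections of the
same iterate, possibly with componentwise weights \citep{CGG01}. For random
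batches with a tuned relaxation parameter, the gain is linear in the batch size
up to the stable rank and then saturates \citep{RT20,MTMN21}. The same quantity
is the critical batch size of the stochastic gradient method on interpolation
problems \citep{MBB18}.

The asynchronous work closest to ours is that of \citet{LWS14}, from which we
take the question and the idea of writing one random component at a time.
\citet{SDTR20} study another asynchronous stochastic method for consistent
systems. \citet{ADG15} and, recently, \citet{CM26} analyze asynchronous
randomized Gauss--Seidel under schedules that are independent of the random
choices. Applied to $AA^T$ in shared memory, their bounds retain the serial
rate for delays up to order $m/\|AA^T\|_\infty$. \citet{CCT18a} remove the
independence assumption for coordinate descent. For $AA^T$ their range is
$\sqrt m$ divided by the largest row norm of that matrix, and
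\citet{CCT18b} show that this range is tight in the worst case for that
algorithm and scheduler. Both ranges are at most the stable rank. In
experiments with 96 threads, \citet{Col26} observes that lock-free Kaczmarz
diverges on strongly coupled test matrices. \citet{MBEW22} obtain guarantees
for asynchronous stochastic gradients in terms of the number of workers rather
than the maximum delay, and the leading term of our bound has the same feature.

Several of our ingredients are known. Private iterates that are combined with a
shared one appear in the locking algorithm of \citet{EKN90}. Refreshing one
term of a stored sum at a time is the device of the stochastic average gradient
method \citep{LSB12}. Serial primal--dual methods that touch one matrix entry
per step were developed by \citet{CJST20}. Our accounting of weights is in the
spirit of push-sum \citep{KDG03}. Making a connection stable under all delays by
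preventing it from creating energy is a principle of control theory
\citep{AS89}, and comparing two runs that differ in one sample is the stability
argument of learning theory \citep{BE02}. What is new is the word-by-word
exchange built from these ingredients, and the proof that it removes $\lmax$
from the limit on asynchronous parallelism.

\section{Algorithm}\label{sec:alg}

$\ExRK$ has two parameters, an integer $h\ge\mu$ and a steplength
$\gamma\in(0,1/16]$. For each $t$, shared memory contains a cell $x_t$ and a
cell $(z_t,c_t)$. Here $z$ is a second, slowly moving estimate of the solution,
and $c_t$ is the weight that $z_t$ currently carries. Initially $x=z=x^0$ and
$c_t=1$.

Each thread performs a sequence of \emph{tasks}. A task begins by drawing a row
$i$ uniformly and forming a \emph{list} of $M:=3h$ \emph{slots}. Slot $l$ has a
column $t_l$, a coefficient $\alpha_l$ and a weight $w_l$.
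\begin{itemize}
\item There are $2h$ \emph{row slots}. By some fixed rule, each nonzero
$a_{it}$ is cut into at least $\lceil ha_{it}^2\rceil$ equal pieces, with $2h$
pieces in all. This is possible because
$\sum_t\lceil ha_{it}^2\rceil\le h+\mu$. A piece $\alpha_l$ of $a_{it}$ gives a
slot with $t_l=t$ and $w_l=2\gamma\alpha_l^2$.
\item There are $h$ \emph{probe slots}. Their columns are independent and
uniform on $\{1,\dots,n\}$, and they have $\alpha_l=0$ and $w_l=2\gamma/h$.
They keep $x$ and $z$ together on columns of small norm.
\end{itemize}
By construction,
\begin{equation}\label{eq:slots}
\sum_l\alpha_le_{t_l}=a_i,\qquad \sum_l\alpha_l^2\le1,\qquad
\sum_lw_l\le4\gamma,\qquad 2\gamma\alpha_l^2\le w_l\le 2\gamma/h ,
\end{equation}
and the row slots on column $t$ have total weight at most
$2\gamma\min\{a_{it}^2,1/h\}$. The task keeps a private value $\xi_l$ for each
slot and a private residual $r$.

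\begin{algorithm}[htp]
\caption{One task of $\ExRK$. Instructions inside $\langle\ \rangle$ are atomic.}
\label{alg}
\begin{algorithmic}[1]
\STATE Draw a row $i$, form its list of slots, and set $r\leftarrow0$;
\FOR{$l=1,\dots,M$, with $t=t_l$,}
\STATE \textbf{Borrow:} $\langle$ if $c_t-w_l\ge\frac12$, then
$c_t\leftarrow c_t-w_l$ and $\xi_l\leftarrow z_t$; otherwise refuse slot $l$ $\rangle$;
\ENDFOR
\IF{no slot was refused}
\STATE \textbf{Project:} $\rho\leftarrow\sum_l\alpha_l\xi_l-b_i$; for each row
slot, $\xi_l\leftarrow\xi_l-\rho/(2h\alpha_l)$;
\FOR{$k=1,\dots,M$}
\STATE Pick $l$ uniformly from $\{1,\dots,M\}$ and set $t=t_l$;
\STATE \textbf{Exchange:} $\langle\, g\leftarrow x_t-\xi_l$; \
$x_t\leftarrow x_t-\gamma\alpha_lr-w_lg\,\rangle$; \
$\xi_l\leftarrow\xi_l+g$; \ $r\leftarrow r+\alpha_lg$;
\ENDFOR
\STATE $r\leftarrow0$;
\ENDIF
\FOR{each slot $l$ that was not refused, with $t=t_l$,}
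\STATE \textbf{Return:} $\langle\, q\leftarrow\xi_l-z_t$; \
$z_t\leftarrow z_t+w_lq/(c_t+w_l)$; \ $c_t\leftarrow c_t+w_l\,\rangle$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

An \emph{operation} is a borrow, an exchange or a return. Each one touches a
single cell and can be implemented by compare-and-swap. No consistency between
different cells is assumed. A slot is \emph{held} from its successful borrow
until its return. The projection is counted as part of the last borrow, and the
resetting of $r$ as part of the last exchange. Operations skipped because of a
refusal are counted as idle operations, so every task consists of exactly
$T:=3M=9h$ operations. A task needs $O(h)$ arithmetic and private storage, and
the shared storage is $3n$ numbers.

The following picture motivates the method but is not used in the proofs. A
thread that reads first and writes later feeds back the residual after a dead
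time, and feedback with a dead time is unstable at high gain. In $\ExRK$, an
exchange changes $r$ by $(a_i^Tx-b_i-r)/M$ on average, starting at once. The
averaged dynamics resemble $\dot x=-\omega A^Tr$, $\dot r=Ax-b-r$, which is a
damped oscillator for every gain $\omega>0$. The term $w_lg$ absorbs the noise
caused by picking slots at random. Borrowing and returning ensure that private
copies are created and destroyed without adding energy.

We number the operations of all threads $j=0,1,2,\dots$ in the order in which
they take effect. The \emph{schedule} specifies which thread performs each
operation. The \emph{lifetime} of a task is the interval from its first
operation to its last.

\begin{assumption}\label{ass:S}
There are at most $P$ threads, and the schedule is fixed independently of the
random choices. Every lifetime has length at most $\tau T$, for an integer
$\tau\ge P$. Consecutive operations of one task are at most $\tau_0$ apart.
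\end{assumption}

Thus $\tau$ is the usual delay bound, measured in rows. The bound $\tau_0$ is
not a further restriction, since $\tau_0=\tau T$ is always valid. Between tasks
a thread may pause for any length of time. We call a schedule \emph{balanced}
if Assumption~\ref{ass:S} holds with $\tau_0=O(P)$, and hence with $\tau=O(P)$.
This describes $P$ threads of comparable speed. For such schedules we define
running time as the number of operations divided by $P$. Like \citet{LWS14}, we
do not charge for contention.

\section{Main Results}\label{sec:main}

Our main result is a linear convergence rate that does not involve $\lmax$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Suppose that
Assumptions~\ref{ass:A} and~\ref{ass:S} hold, and run $\ExRK$ with
\begin{equation}\label{eq:param}
\gamma=\frac{m}{200\,(m+P\Lmax)},\qquad
h\ge\max\left\{\mu,\ \log\frac{C_0\,mn\tau}{\lambda}\right\}.
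\end{equation}
Define
\begin{equation}\label{eq:K}
K:=\frac{m+P\Lmax}{\lambda}+\frac{\tau^2}{P}+\chi,\qquad
\chi:=\min\{\tau_0,\ \tau\sqrt h\}.
\end{equation}
Then for every $j\ge0$,
\begin{equation}\label{eq:rate}
\E\dist(x^j)^2\le4\cdot2^{-j/(C_0hK)}\dist(x^0)^2 .
\end{equation}
\end{theorem}

The steplength does not depend on the delays, and $\tau$ and $\lambda$ enter
the parameters only through a logarithm. The delays contribute to $K$ only
additively. They are not multiplied by $1/\lambda$, so irregular schedules
matter less as the system becomes harder. For balanced schedules the bound
takes a simple form.

\begin{corollary}\label{cor:speedup}
In the setting of Theorem~\ref{thm:main}, suppose that the schedule is balanced
and that
\[
P\le m/\Lmax .
\]
For $\epsilon,\eta\in(0,1)$, we have $\dist(x^j)^2\le\epsilon\dist(x^0)^2$ with
probability at least $1-\eta$ for each $j$ beyond a threshold of order
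\[
\frac{hm}{\lambda}\,\log\frac{4}{\epsilon\eta}.
\]
\end{corollary}

Suppose that $\lmin\le m/n$, as is the case for full column rank, and that
$\mu$ is at least the logarithm in \eqref{eq:param}. We may then take $h=\mu$,
and $hm/\lambda=\mu m/\lmin$. If the rows have comparable numbers of nonzeros,
this is the operation count of serial $\RK$ up to a constant factor, so the
speedup is linear up to $m/\Lmax$ threads. For columns of comparable norm this
is $\Theta(n)$ threads. That order is a natural ceiling: a memory of $O(n)$
cells, each serving one request per unit time, cannot keep more threads busy.

The rate above needs Assumption~\ref{ass:S}, but stability does not.

\begin{theorem}\label{thm:safe}
Suppose that Assumption~\ref{ass:A} holds, $h\ge\mu$ and $\gamma\le1/16$. Allow
any finite number of threads and any scheduler, with no bound on delays. The
scheduler may use every random choice made so far, including the slot that each
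task has picked for its next exchange. Then for every solution $x^*$, every $j$
and every $\eta\in(0,1)$,
\[
\E\|x^j-x^*\|^2\le2\|x^0-x^*\|^2,\qquad
\Pr\Big(\sup_j\|x^j-x^*\|^2>\tfrac2\eta\|x^0-x^*\|^2\Big)\le\eta .
\]
\end{theorem}

In particular, underestimating $P$, $\Lmax$ or $\tau$ cannot make the iterates
blow up.

\section{Comparison}\label{sec:cmp}

\begin{table}[h]
\caption{Orders of the bounds for one halving of the error, with one thread per
row. The column for $\AsyRK$ is as reported by \citet{LWS14}. The column for
$\ExRK$ assumes a balanced schedule, $\lmin\le m/n$, and that $h=\mu$ satisfies
\eqref{eq:param}.}\label{tab}
\begin{center}
\begin{tabular}{|l|cccc|}
\hline
 & $\RK$ & $\AsyRK$ & averaged $\RK$ & $\ExRK$\\ \hline
barriers & -- & none & one per batch & none\\
operations & $\mu m/\lmin$ & $\mu^2m/\lmin$ & $\mu m/\lmin$ & $\mu m/\lmin$\\
useful threads & $1$ & $m/\lmax$ & $m/\lmax$ & $m/\Lmax$\\
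running time & $\mu m/\lmin$ & $\mu^2\lmax/\lmin$ & $\mu\lmax/\lmin$ & $\mu\Lmax/\lmin$\\ \hline
\end{tabular}
\end{center}
\end{table}

Table~\ref{tab} collects the bounds. The gain in the number of threads is
$\lmax/\Lmax$, which lies between $1$ and $\mu$ by \eqref{eq:chain}. It equals
$\mu$ for the nonnegative matrices mentioned in the introduction.

The stable rank really does limit the earlier methods. Consider the
\emph{lockstep} schedule, in which all $P$ threads read their rows and then all
write. For $\AsyRK$ with steplength $\gamma$, and also for its version with
full-row updates, one round multiplies the mean error by
$I-(\gamma P/m)A^TA$. Stability requires $\gamma P\le2m/\lmax$. The slowest
component of the mean error then loses at most a fraction $2\lmin/\lmax$ per
round, however many threads there are.

Momentum improves this dependence, but it cannot match $\ExRK$ in general. A
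\emph{round method} starts from zero and stores any number of vectors in
$\R^n$. The only restriction concerns the union $U$ of their supports. In one
round, $U$ may grow only by the supports of those rows $a_i$ for which
$b_i\ne0$ or whose support meets $U$ at the start of the round. Examples are
$\CG$ and Chebyshev iteration on the normal equations, component averaging,
averaged $\RK$ with arbitrary sampling, steplengths and momentum, and $\AsyRK$
or \hogwild\ under the lockstep schedule. We say that the method uses \emph{one
thread per row} if a round lasts at least as long as a single thread needs to
read a row.

\begin{theorem}\label{thm:sep}
For each integer $k\ge2$ there is a nonsingular system of order $n=k^3$, whose
rows have unit norm and between $k^2$ and $2k^2$ nonzeros, with the following
properties.
\begin{enumerate}
\item Every round method with one thread per row needs time at least $n/2$ to
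reach $\|x-x^*\|^2<\|x^*\|^2/15$, whatever the number of threads.
\item Started from zero with $P=n$ threads on a balanced schedule, $\ExRK$
reaches $\E\|x-x^*\|^2\le\epsilon\|x^*\|^2$ in time
$O(n^{2/3}\log(2/\epsilon))$, for any $\epsilon\in(0,1)$.
\end{enumerate}
\end{theorem}

The restriction to one thread per row matters. If every inner product is itself
divided among $\mu$ processors, averaged $\RK$ can occupy about $\mu m/\lmax$
processors, but it must then synchronize them every $O(\log\mu)$ steps. The
threads of $\ExRK$ never wait for one another.

\section{Extension to Inconsistent Systems}\label{sec:incon}

Now let $b$ be arbitrary, and let $x^\dagger$ be the least-squares solution of
minimum norm. Like \citet{LWS14}, we pass to a square consistent system. For
$y\in\R^n$ consider
\begin{equation}\label{eq:aug}
\begin{bmatrix}I&A\\-A^T&I\end{bmatrix}
\begin{bmatrix}u\\v\end{bmatrix}=\begin{bmatrix}Ay-b\\0\end{bmatrix}.
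\end{equation}
The singular values of this matrix are at least $1$. Some may be very large,
but this does not affect $\ExRK$. We use \eqref{eq:aug} as the inner problem of
a heavy-ball iteration \citep{Pol64}, following the inexact proximal approach to
acceleration \citep{FGKS15,LMH15}. Given $\theta$ with
$0<\theta\le\sqrt{\lmin/(1+\lmin)}$, set $y^{-1}=y^0=0$ and
\begin{equation}\label{eq:hb}
y^{k+1}=y^k-v^k+(1-\theta)^2(y^k-y^{k-1}).
\end{equation}
Here $v^k$ is the approximation to $v$ that $\ExRK$ computes, starting from
zero, for the row-normalized system \eqref{eq:aug} with $y=y^k$.

\begin{theorem}\label{thm:ls}
Suppose that $A$ has unit rows and $\Lmax=O(1)$. Let the inner solves use
$P\le m+n$ threads on balanced schedules. For each $\epsilon\in(0,1)$, the
iteration \eqref{eq:hb} with suitable inner accuracy finds $y$ such that
\[
\big(\E\|y-x^\dagger\|^2\big)^{1/2}\le\epsilon\,\big(\|x^\dagger\|+\|Ax^\dagger-b\|\big)
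\]
in $O(\theta^{-1}\log\frac2{\theta\epsilon})$ outer iterations, which are
separated by barriers. The total number of operations is
\[
O\!\left(\frac{(m+n)\big(\mu+\nu+\log(m+n)\big)}{\theta}\,
\log^2\frac{2}{\theta\epsilon}\right).
\]
\end{theorem}

Suppose that $\lmin\le1$, that $\theta$ is of order $\sqrt{\lmin}$, and that
the rows and columns have comparable numbers of nonzeros. Up to logarithms, the
cost is then $\lmin^{-1/2}$ passes over $A$. This matches the serial
accelerated Kaczmarz algorithm \citep{LW16}, whereas the standard bound for
$\CG$ is $(\lmax/\lmin)^{1/2}$ passes.

\section{Conclusion}\label{sec:concl}

The stable rank limits lock-free Kaczmarz methods that read a row and then apply
a fixed-step correction, but it does not limit lock-free row-action methods as
such. Under the conditions stated with Corollary~\ref{cor:speedup}, exchanging
one word at a time gives linear speedup on up to $m/\Lmax$ threads. The results
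are theoretical: we have neither optimized the constants nor tested an
implementation. For schedules that depend on the sampled rows we have proved
stability only, and the best rate in that setting remains open.

\appendix
\section{Proofs}\label{sec:proofs}

Two invariants follow directly from Algorithm~\ref{alg}. First, $c_t\ge1/2$,
and $c_t$ plus the weight held on column $t$ equals $1$. Second, from the
projection until $r$ is reset, we have
\begin{equation}\label{eq:inv}
r=\sum_l\alpha_l\xi_l-b_i=\sum_l\alpha_l(\xi_l-x^*_{t_l})
\end{equation}
for every solution $x^*$. At all other times $r=0$. Define the \emph{energy}
\[
V(x^*):=\|x-x^*\|^2+\sum_tc_t(z_t-x_t^*)^2
+\sum_{\text{held slots}}w_l(\xi_l-x^*_{t_l})^2+\gamma\sum_{\text{tasks}}r^2 ,
\]
and write $V_j(x^*)$ for its value at time $j$. The \emph{dissipation} $d_j$ of
operation $j$ is
\begin{itemize}
\item $\gamma\rho^2/h$ for a borrow that includes a projection;
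\item $\gamma r^2/M+w_lg^2$ for an exchange, with $r$ taken before the
exchange; for the last exchange of a task we add $\gamma(r+\alpha_lg)^2$;
\item $w_lq^2$ for a return;
\item zero for every other operation.
\end{itemize}
For a task $\sigma$, let $D_\sigma$ be the total dissipation of its own
operations.

\begin{lemma}\label{lem:energy}
Start from any state that satisfies the invariants. If operation $j$ is not an
exchange, then $V_{j+1}\le V_j-d_j/4$. If it is an exchange on slot $l$, then
\begin{equation}\label{eq:pi}
V_{j+1}\le V_j+\pi_l,\qquad
\pi_l:=2\gamma^2\alpha_l^2r^2-2\gamma\alpha_lr\,(\xi_l-x^*_{t_l}).
\end{equation}
Moreover, for uniformly distributed $l$, the mean of $\pi_l$ is nonpositive and
the mean of $V_{j+1}+d_j/4$ is at most $V_j$.
\end{lemma}

\begin{proof}
A borrow moves the weight $w_l$ from $z_t$ to a copy with the same value, so it
leaves $V$ unchanged.

In the projection, the shift of a row slot is proportional to $\alpha_l/w_l$.
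It is therefore the orthogonal projection, in the norm with weights $w_l$, onto
the hyperplane $\sum_l\alpha_l\xi_l=b_i$. This hyperplane contains the point
$(x^*_{t_l})_l$, so $V$ decreases by
\begin{equation}\label{eq:shift}
\sum_{\text{row slots}}w_l\Big(\frac{\rho}{2h\alpha_l}\Big)^2=\frac{\gamma\rho^2}{h}.
\end{equation}

A return replaces two values by their weighted mean. It decreases $V$ by
$c_tw_lq^2/(c_t+w_l)\ge w_lq^2/2$.

For an exchange, drop the index $l$ and put $\Delta=x_t-x_t^*$ and
$f=\gamma\alpha r$. Note that $\xi-x^*_t=\Delta-g$. The terms of $V$ that
contain $x_t$, $\xi$ and $r$ change by
\[
-2\Delta(wg+f)+(wg+f)^2,\qquad 2w\Delta g-wg^2,\qquad 2fg+\gamma\alpha^2g^2,
\]
respectively. Their sum is
\[
-2f(\xi-x_t^*)-wg^2+\gamma\alpha^2g^2+(wg+f)^2\ \le\ \pi_l-wg^2/4 ,
\]
because $\gamma\alpha^2\le w/2$, $(wg+f)^2\le2w^2g^2+2f^2$ and $w\le1/8$. This
proves \eqref{eq:pi}. By \eqref{eq:slots} and \eqref{eq:inv}, the mean of
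$\pi_l$ is at most $(2\gamma^2-2\gamma)r^2/M\le-\gamma r^2/M$. Finally,
resetting $r$ after the last exchange decreases $V$ by $\gamma(r+\alpha g)^2$.
\end{proof}

The important feature of \eqref{eq:pi} is that $\pi_l$ involves only the
private data of the task. Nothing that other threads do can change it.

\subsection*{Proof of Theorem~\ref{thm:safe}}

\begin{proof}
We may suppose that a task picks the slot for each exchange at the end of its
preceding operation, since this gives the scheduler the most information. Let
$U_j$ be $V_j(x^*)$ plus the sum of $\pi_l$ over all exchanges that have been
picked but not yet executed. By Lemma~\ref{lem:energy}, executing an operation
does not increase $U$, and a new pick adds a term whose conditional mean is
nonpositive. Hence $U_j$ is a supermartingale. Also
\[
\pi_l\ge-\gamma r^2-\gamma\alpha_l^2(\xi_l-x^*_{t_l})^2
\ge-\gamma r^2-w_l(\xi_l-x^*_{t_l})^2 ,
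\]
and each task has at most one pending exchange. Therefore
$U_j\ge\|x^j-x^*\|^2$. Since $U_0=2\|x^0-x^*\|^2$, the first claim follows. The
second is the maximal inequality for nonnegative supermartingales.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

Lemma~\ref{lem:energy} bounds the total dissipation by the initial energy. We
shall show that, conversely, the energy at a typical time is at most $CK$ times
the dissipation of a typical task. These two facts force the energy to halve
within $O(K)$ tasks.

\paragraph{Setting.}
Put $\Psi_j:=\min_{x^*}V_j(x^*)$, where the minimum is over all solutions. Let
$N:=T\lceil C_1K\rceil$, with an absolute constant $C_1\ge16$ to be chosen
later. We prove that
\begin{equation}\label{eq:halve}
\E\Psi_N\le\Psi_0/2
\end{equation}
for an arbitrary state at time $0$ that satisfies the invariants. Some tasks
may be in progress in that state.

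Let $\E'$ denote expectation conditional on the lists of all tasks, so that
only the picks remain random. The weights $c_t$ and all refusals are determined
by the lists and the schedule. Lemma~\ref{lem:energy}, applied with the
minimizer at time $j$, shows that $\E'\Psi_j$ is nonincreasing in $j$. From now
on $x^*$ denotes the minimizer at time $0$. The lemma gives
\begin{equation}\label{eq:basic}
\E'\|x^j-x^*\|^2\le\Psi_0,\qquad \E'\|z^j-x^*\|^2\le2\Psi_0,\qquad
\sum_{j\ge0}\E d_j\le4\Psi_0 .
\end{equation}

A \emph{window} is an interval of $4PT$ consecutive times in $[\tau T,N)$. Let
$G$ be the event that, for every window and every column $t$, the slots on
column $t$ in the lists of all tasks whose lifetimes meet the window have total
weight at most $1/2$. This event depends only on the lists. Put $p:=\Pr(G^c)$.

\begin{lemma}\label{lem:load}
We have $p\le nNe^{-19h}$. On $G$, if $\tau T\le j\le j'\le N$ and
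$j'-j\le4PT\kappa$ for a positive integer $\kappa$, then
\begin{equation}\label{eq:drift}
(z_t^{j'}-z_t^j)^2\le2\kappa\sum_{\text{returns to $t$ in }[j,j')}wq^2 .
\end{equation}
\end{lemma}

\begin{proof}
At most $4P$ tasks lie inside a window, and at most $2P$ others meet it. All of
them start after time $0$, so their lists are independent. Their total weight
$X$ on a given column is a sum of independent terms in $[0,2\gamma/h]$: one for
the row slots of each task and one for each probe slot. By \eqref{eq:chain} and
\eqref{eq:param},
\[
\E X\le6P\Big(\frac{2\gamma\Lmax}{m}+\frac{2\gamma}{n}\Big)
\le\frac{24\gamma P\Lmax}{m}\le\frac18 .
\]
The Chernoff bound states that $\Pr(X\ge R)\le(e\,\E X/R)^{R/s}$ for a sum of
independent terms in $[0,s]$ and $R\ge\E X$. It gives
$\Pr(X\ge1/2)\le(e/4)^{50h}\le e^{-19h}$. A union bound over windows and
columns proves the first claim.

A return moves $z_t$ by at most $2w|q|$. The interval $[j,j')$ is covered by
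$\kappa$ windows, so on $G$ the weights returned to $t$ during it sum to at
most $\kappa/2$. Now \eqref{eq:drift} follows from the Cauchy--Schwarz
inequality.
\end{proof}

\paragraph{Deleting one task.}
Let $J:=[2\tau T,N-\tau T)$. Call a task \emph{short} if its lifetime lies in
$J$ and has length at most $4PT$. This property depends only on the schedule.
The lifetime of a short task is contained in a window.

Fix a short task $\sigma$, and let $j_1<\dots<j_M$ be the times scheduled for
its exchanges. The iterates that $\sigma$ sees depend on its row, both directly
and through the reactions of other threads. To remove this dependence, consider
the \emph{deleted run}, in which the operations of $\sigma$ are idle and all
other lists and picks are unchanged. We mark its variables with hats. The
deleted run is independent of the list and the picks of $\sigma$, and it also
satisfies \eqref{eq:basic}.

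When another task makes a return to column $t$, let $u$ be the weight that
$\sigma$ holds on $t$ at that moment. Let $Y_\sigma$ be the sum of $uwq^2$ over
all such returns, and let $Z_\sigma$ be the sum of $d_j$ over the lifetime of
$\sigma$. At any time, the weight held on a column is at most $1/2$ and at most
$P$ tasks are alive. Summing over short tasks, we therefore have
\begin{equation}\label{eq:sums}
\sum_\sigma(D_\sigma+Y_\sigma)\le2\sum_jd_j,\qquad
\sum_\sigma Z_\sigma\le P\sum_jd_j .
\end{equation}

\begin{lemma}\label{lem:delete}
On $G$, for every short task $\sigma$ and every $j\le j_M$,
\[
\E'\big(\|x^j-\hat x^j\|^2+\|z^j-\hat z^j\|^2\big)\le C\gamma\,\E'(D_\sigma+Y_\sigma).
\]
\end{lemma}

\begin{proof}
Fix lists for which $G$ holds. The two runs agree until $\sigma$ starts, and
neither run refuses a slot during the lifetime of $\sigma$. Hence the other
tasks hold the same slots and perform the same kinds of operations in both
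runs, and $\hat c_t-c_t$ is the weight that $\sigma$ holds on column $t$.

Write $\delta x=x-\hat x$, and similarly for the other variables. Put
\[
W:=\|\delta x\|^2+\sum_t\hat c_t(\delta z_t)^2+\sum w_l(\delta\xi_l)^2
+\gamma\sum(\delta r)^2,\qquad \phi_j:=(\E'W_j)^{1/2},
\]
where the last two sums omit $\sigma$. Thus $W$ is the energy of the difference
of the two states, taken with weights $\hat c$, right-hand side $b=0$ and
solution $x^*=0$. The difference satisfies \eqref{eq:inv} with $b=0$. When
$\sigma$ starts we have $\phi=0$, and the borrows and projection of $\sigma$ do
not change $W$. Three other kinds of operation occur before time $j_M$.

(a) \emph{An operation of another task that is not a return.} It acts on the
difference exactly as Algorithm~\ref{alg} acts when $b=0$. By
Lemma~\ref{lem:energy}, $\phi$ does not increase.

(b) \emph{A return by another task.} Here
\[
\delta z_t\ \leftarrow\ \delta z_t+\frac{w(\delta\xi-\delta z_t)}{\hat c_t+w}
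+wq\Big(\frac1{c_t+w}-\frac1{\hat c_t+w}\Big).
\]
Without the last term this is a return applied to the difference, which does
not increase $W$. The last term is at most $4uw|q|$ in absolute value, so
$\phi$ grows by at most $4uw(\E'q^2)^{1/2}$. By \eqref{eq:slots} and the
definition of $G$, the sum of $uw$ over all these returns is at most
$4\gamma\cdot\frac12$. By the Cauchy--Schwarz inequality, the increments total
at most $4(2\gamma\,\E'Y_\sigma)^{1/2}$.

(c) \emph{An exchange of $\sigma$.} It subtracts from $\delta x$ the vector
\[
\gamma r\Big(\alpha_le_{t_l}-\frac{a_i}M\Big)+\frac{\gamma r}{M}a_i+w_lg\,e_{t_l}.
\]
Given the past, the first term has mean zero and second moment at most
$\gamma^2r^2/M$. Using $w_l\le2\gamma/h$ for the last term, we obtain
\[
\phi_{j+1}\le\Big(\phi_j^2+\frac{\gamma^2\E'r^2}{M}\Big)^{1/2}
+\frac{\gamma(\E'r^2)^{1/2}}{M}+\Big(\frac{2\gamma}{h}\,\E'(w_lg^2)\Big)^{1/2}.
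\]

If $\phi$ starts at zero and
$\phi_{j+1}\le(\phi_j^2+\mathsf a_j^2)^{1/2}+\mathsf b_j$ with
$\mathsf b_j\ge0$, then induction gives
$\phi_j\le(\sum\mathsf a_j^2)^{1/2}+\sum\mathsf b_j$. In (c) we have
$\sum\mathsf a_j^2\le\gamma\E'D_\sigma$. By the Cauchy--Schwarz inequality, the
other two terms in (c) sum over the $M=3h$ exchanges to at most
$(1+\sqrt6)(\gamma\E'D_\sigma)^{1/2}$. Hence
$\phi_j^2\le C\gamma\E'(D_\sigma+Y_\sigma)$. The lemma follows because
$\hat c_t\ge1/2$.
\end{proof}

\paragraph{The shared variables.}
Next we show that a task cannot dissipate little unless the shared variables
are close to a solution. We write $\avg$ for an arithmetic mean.

\begin{lemma}\label{lem:observe}
For a short task $\sigma$, put
$Q_\sigma:=\gamma^{-1}\E(D_\sigma+Y_\sigma)+p\Psi_0$. Then
\[
\avg_k\ \E\Big[\one_G\big(\dist(x^{j_k})^2+\|x^{j_k}-z^{j_k}\|^2\big)\Big]
\le C\,\frac m\lambda\,Q_\sigma+C\,\E Z_\sigma .
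\]
\end{lemma}

\begin{proof}
On $G$, no slot of $\sigma$ is refused.

\emph{Row slots.} Let $r_k$ be the residual of $\sigma$ before exchange $k$, so
that $r_1=0$, and let $r_{M+1}$ be its value just before the reset. By
\eqref{eq:slots} and \eqref{eq:inv}, the increment $r_{k+1}-r_k=\alpha_lg$ has
conditional mean $(a_i^Tx^{j_k}-b_i-r_k)/M$. Let $\zeta_k$ be the increment
minus this mean. Summing over $k$ gives
\[
a_i^T\big(\avg_kx^{j_k}\big)-b_i=r_{M+1}+\frac1M\sum_{k=1}^Mr_k-\sum_{k=1}^M\zeta_k .
\]
The $\zeta_k$ are martingale differences with
$\E'\zeta_k^2\le\E'(w_lg^2)/(2\gamma)$. Hence, on $G$, the square of the left
side has $\E'$-expectation at most $3\E'D_\sigma/\gamma$.

Put $\bar x:=\avg_k\hat x^{j_k}$. Lemma~\ref{lem:delete} and $\|a_i\|=1$ now
give $\E[\one_G(a_i^T\bar x-b_i)^2]\le CQ_\sigma$. Since
$|a_i^T\bar x-b_i|\le\|\bar x-x^*\|$, the event $G^c$ contributes at most
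$p\Psi_0$, by \eqref{eq:basic}. The row $i$ is uniform and independent of
$\bar x$, so
\begin{equation}\label{eq:rowobs}
\frac{\lmin}{m}\,\E\dist(\bar x)^2\le\frac1m\E\|A\bar x-b\|^2
=\E(a_i^T\bar x-b_i)^2\le CQ_\sigma .
\end{equation}

\emph{Probe slots.} In the rest of the proof, $l$ ranges over the probe slots of
$\sigma$. Let $\beta_l$ be the time at which slot $l$ is borrowed, and let
$F_{kl}$ be the event that $l$ is not among the first $k-1$ picks of $\sigma$.
Its probability is $(1-1/M)^{k-1}\ge1/e$. On $G\cap F_{kl}$ we still have
$\xi_l=z_{t_l}^{\beta_l}$ at time $j_k$, and $l$ is then picked with
conditional probability $1/M$. Therefore
\[
2\gamma\,\avg_{k,l}\ \E\Big[\one_G\one_{F_{kl}}
\big(x^{j_k}_{t_l}-z^{\beta_l}_{t_l}\big)^2\Big]\le\E D_\sigma .
\]
By Lemma~\ref{lem:delete}, the same average with $\hat x$ and $\hat z$ in place
of $x$ and $z$ is at most $CQ_\sigma$. The event $F_{kl}$ is independent of the
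lists and the deleted run, so we can then remove $\one_{F_{kl}}$ at the cost of
a factor $e$. By \eqref{eq:basic}, removing $\one_G$ adds at most $6p\Psi_0$.
The column $t_l$ is uniform and independent of the deleted run, so
\begin{equation}\label{eq:probeobs}
\frac1n\,\avg_{k,l}\ \E\|\hat x^{j_k}-\hat z^{\beta_l}\|^2\le CQ_\sigma .
\end{equation}

\emph{Combination.} The mean $\bar x$ minimizes
$y\mapsto\avg_k\|\hat x^{j_k}-y\|^2$. Hence
\[
\avg_k\dist(\hat x^{j_k})^2\le2\dist(\bar x)^2
+2\avg_{k,l}\|\hat x^{j_k}-\hat z^{\beta_l}\|^2 .
\]
Since $m/\lambda=\max\{m/\lmin,n\}$, the bounds \eqref{eq:rowobs} and
\eqref{eq:probeobs} yield
\[
\avg_{k,l}\ \E\big(\dist(\hat x^{j_k})^2+\|\hat x^{j_k}-\hat z^{\beta_l}\|^2\big)
\le C\,\frac m\lambda\,Q_\sigma .
\]
On $G$ we remove the hats by Lemma~\ref{lem:delete}. Finally, \eqref{eq:drift}
with $\kappa=1$ gives $\|z^{j_k}-z^{\beta_l}\|^2\le2Z_\sigma$ on $G$, which
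allows us to replace $z^{\beta_l}$ by $z^{j_k}$.
\end{proof}

\paragraph{The private variables.}
It remains to control the energy stored inside the threads. Let $H_j$ be the
value at time $j$ of
\[
\sum_{\text{held slots}}w_l(\xi_l-z_{t_l})^2+\gamma\sum_{\text{tasks}}r^2 .
\]

\begin{lemma}\label{lem:private}
We have $\sum_{j\in J}\E[\one_GH_j]\le Ch\,(\tau^2/P+\chi)\,\Psi_0$.
\end{lemma}

\begin{proof}
Every task that is alive at a time in $J$ has its lifetime in $[\tau T,N)$. Let
$\sigma$ be such a task, short or not.

\emph{Residuals.} Each value $r_k$ persists for at most $\tau_0$ times, so
$\sigma$ contributes at most $\tau_0\sum_{k\le M}\gamma r_k^2\le\tau_0MD_\sigma$.
We also have
\[
\gamma\max_kr_k^2\le\gamma\sum_{\text{exchanges}}\big(2|r\alpha_lg|+\alpha_l^2g^2\big)
\le\gamma\sum_{\text{exchanges}}\Big(\frac{r^2}{\sqrt M}+(1+\sqrt M)\alpha_l^2g^2\Big)
\le\sqrt M\,D_\sigma ,
\]
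so $\sigma$ contributes at most $\tau T\sqrt MD_\sigma$. The smaller of the two
bounds is at most $Ch\chi D_\sigma$. We sum over $\sigma$ and use
\eqref{eq:basic}.

\emph{Slots.} Suppose that slot $l$ of $\sigma$, on column $t$, is held at time
$j$ and is returned at time $j'$ with discrepancy $q_l$. Then
\begin{equation}\label{eq:three}
\xi_l^j-z_t^j=(\xi_l^j-\xi_l^{j'})+q_l+(z_t^{j'}-z_t^j).
\end{equation}
Let $X_k=|g|$ if exchange $k$ of $\sigma$ picks $l$, and let $X_k=0$ otherwise.
The first term of \eqref{eq:three} is bounded in absolute value by the size of
the projection shift plus $\sum_kX_k$. Let $n_k$ be the number of picks of $l$
after exchange $k$. The numbers $2^{-n_k}$ sum to at most $2$ over the
exchanges that pick $l$, so
\[
\Big(\sum_kX_k\Big)^2\le2\sum_k2^{n_k}X_k^2 .
\]
Here $n_k$ is independent of $X_k$, and $\E'2^{n_k}\le(1+1/M)^M\le e$. Together
with \eqref{eq:shift}, this shows that the first two terms of \eqref{eq:three},
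squared, weighted by $w_l$ and summed over $l$, have expectation at most
$C\E D_\sigma$. The task is alive for at most $\tau T$ times. Summed over all
tasks and times, these two terms contribute at most $C\tau T\Psi_0$.

For the third term we apply \eqref{eq:drift} with
$\kappa=\lceil\tau/(4P)\rceil\le\tau/P$. The weight held on each column is at
most $1/2$. On $G$, the weighted squares of the third terms of all slots held at
time $j$ therefore sum to at most $(\tau/P)\sum_{j\le s<j+\tau T}d_s$. Summing
over $j\in J$ and taking expectations gives at most $4(\tau^2T/P)\Psi_0$. Since
$\tau\le\tau^2/P$ and $T=9h$, the lemma follows.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Evaluate $V_j$ at the solution nearest to $x^j$. The weight $c_t$ and the
weights held on column $t$ sum to $1$, so
\begin{equation}\label{eq:psiupper}
\Psi_j\le5\dist(x^j)^2+4\|x^j-z^j\|^2+2H_j .
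\end{equation}

Let $S$ be the number of short tasks. Since $K\ge\tau\ge P$ and $C_1\ge16$, we
have $|J|\ge N/2\ge8PT$. At least $|J|/T-2P$ tasks have their lifetimes in $J$.
The lengths of these lifetimes sum to at most $P|J|$, so at most $|J|/(4T)$ of
them exceed $4PT$. Hence
\[
S\ge\frac{|J|}{2T}\ge\frac{C_1K}{4}.
\]

The event $G$ depends only on the lists, and $\E'\Psi_j$ is nonincreasing. Thus
$\E[\one_G\Psi_N]\le\E[\one_G\Psi_j]$ for all $j\le N$. We average this
inequality over the exchange times of each short task and then sum over the
short tasks. All of these times are distinct and lie in $J$. By
\eqref{eq:psiupper}, Lemmas~\ref{lem:observe} and~\ref{lem:private},
\eqref{eq:sums} and \eqref{eq:basic},
\[
S\,\E[\one_G\Psi_N]\le
C\Big(\frac{m}{\gamma\lambda}+P+\frac{\tau^2}{P}+\chi\Big)\Psi_0
+CS\,\frac m\lambda\,p\,\Psi_0 .
\]
The expression in parentheses is at most $CK$. Also
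$\E[\one_{G^c}\Psi_N]\le p\Psi_0$. Therefore
\begin{equation}\label{eq:last}
\E\Psi_N\le\Big(\frac{C}{C_1}+C\,\frac m\lambda\,p\Big)\Psi_0 ,
\end{equation}
where $C$ does not depend on $C_0$ or $C_1$. Fix $C_1$ so that
$C/C_1\le1/4$. Since $\Lmax\le m$ and $P\le\tau$, we have
$K\le4h\tau^2m/\lambda$. Moreover $N\le18C_1hK$. Lemma~\ref{lem:load} and
\eqref{eq:param} now give
\[
\frac m\lambda\,p\le72C_1h^2\Big(\frac{mn\tau}{\lambda}\Big)^2e^{-19h}
\le72C_1\Big(\frac{mn\tau}{\lambda}\Big)^2e^{-17h}\le72C_1C_0^{-17}.
\]
For a sufficiently large absolute constant $C_0\ge18C_1$, the second term in
\eqref{eq:last} is also at most $1/4$. This proves \eqref{eq:halve}.

We apply \eqref{eq:halve} conditionally on the states at times $0,N,2N,\dots$.
At the start of the algorithm $\Psi_0=2\dist(x^0)^2$, and at all times
$\dist(x^j)^2\le\Psi_j$. Hence
$\E\dist(x^j)^2\le2\cdot2^{-\lfloor j/N\rfloor}\dist(x^0)^2$. Since
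$N\le C_0hK$, this implies \eqref{eq:rate}.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:speedup}}

\begin{proof}
We have $P\Lmax\le m$, and $P\le m/\lambda$ by \eqref{eq:chain}. For a balanced
schedule $\tau^2/P+\chi=O(P)$. Hence $K=O(m/\lambda)$, and the claim follows
from \eqref{eq:rate} and Markov's inequality.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sep}}

\begin{proof}
Divide the indices into $k$ blocks of size $k^2$. Let $\Sigma$ be the
$k\times k$ matrix with ones just below the diagonal and zeros elsewhere, let
$\Omega$ be the $k^2\times k^2$ matrix of ones, and put
\[
B:=I+\tfrac1k\,(I-\Sigma)\otimes\Omega .
\]
The symmetric part of the second term is positive semidefinite, so
$\|Bv\|\ge\|v\|$ for all $v$. Every row and column of $B$ has squared norm
$2+2/k$ or $3+2/k$, and these values lie in $[2,4]$. Take the indicator of the
first block as the right-hand side, and normalize the rows to obtain $Ax=b$.
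Then $\lmin\ge1/4$ and $\Lmax\le2$. For $P=n$ and a balanced schedule,
Theorem~\ref{thm:main} applies with $h=O(k^2)$ and $K=O(n)$. This proves the
second claim.

The solution is constant on blocks. Its values $v_1,\dots,v_k$ satisfy
$(k+1)v_1=1$ and $(k+1)v_s=kv_{s-1}$ for $s\ge2$, so they all lie in
$[v_1/e,v_1]$. The rows in block $s$ involve only the unknowns in blocks $s-1$
and $s$. By induction, after $R$ rounds every stored vector vanishes outside
the first $R$ blocks. If $R\le k/2$, the squared error is therefore at least
$\|x^*\|^2/(2e^2)\ge\|x^*\|^2/15$. Each round takes time at least $k^2$, which
proves the first claim.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:ls}}

\begin{proof}
The matrix in \eqref{eq:aug} is the identity plus a skew-symmetric matrix, so
its singular values are at least $1$. Its rows and columns have squared norms
in $[1,\Lambda]$, where $\Lambda:=1+\max\{1,\Lmax\}=O(1)$. After row
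normalization, its smallest squared singular value is at least $1/\Lambda$ and
its squared column norms are at most $\Lambda$. Theorem~\ref{thm:main} thus
applies with $K=O(m+n)$ and $h=O(\mu+\nu+\log(m+n))$. After
$O(h(m+n)\log(2/\delta))$ operations, the root mean square error is at most
$\delta\|(u,v)\|$. The other work in an outer iteration is $O(h(m+n))$.

The exact solution of \eqref{eq:aug} is $u=(I+AA^T)^{-1}(Ay-b)$ and
\[
v=A^Tu=\Gamma(y-x^\dagger),\qquad \Gamma:=(I+A^TA)^{-1}A^TA .
\]
It satisfies
\[
\|(u,v)\|=\|(I+AA^T)^{-1/2}(Ay-b)\|\le\|y-x^\dagger\|+\|Ax^\dagger-b\| .
\]

The eigenvalues of $\Gamma$ lie in $\{0\}\cup[\theta^2,1]$. Put
$\beta=(1-\theta)^2$. Along an eigenvector with eigenvalue $s$, the error in
\eqref{eq:hb} obeys a recurrence with characteristic polynomial
$\omega^2-(1+\beta-s)\omega+\beta$, driven by the inner errors. For
$s\in[\theta^2,1]$ we have $0\le1+\beta-s\le2\sqrt\beta$, so both roots
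$\omega_1,\omega_2$ have modulus $1-\theta$. For $s=0$ the roots are $1$ and
$\beta$.

The response to a unit perturbation after $k$ further steps is
$\Phi_k=\sum_{i=0}^k\omega_1^i\omega_2^{k-i}$, and $|\Phi_k|\le k+1$ in both
cases. The initial error $-x^\dagger$ has no component in the null space of
$\Gamma$. Each of its other components is multiplied after $k$ steps by
$\Phi_k-\beta\Phi_{k-1}$, whose modulus is at most $(2k+1)(1-\theta)^k$. Write
$\varepsilon_k=(\E\|y^k-x^\dagger\|^2)^{1/2}$ and
$R=\|x^\dagger\|+\|Ax^\dagger-b\|$. We obtain
\[
\varepsilon_k\le(2k+1)(1-\theta)^kR+k\delta\sum_{i<k}(\varepsilon_i+R).
\]
Choose $\bar k=O(\theta^{-1}\log\frac{2}{\theta\epsilon})$ such that
$(2\bar k+1)(1-\theta)^{\bar k}\le\epsilon/2$, and set
$\delta=\epsilon/(10\bar k^3)$. By induction on $k\le\bar k$, we have
$\varepsilon_k\le(2\bar k+2)R$, and the last term above is at most
$\bar k^2\delta(2\bar k+3)R\le\epsilon R/2$. Hence
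$\varepsilon_{\bar k}\le\epsilon R$. Multiplying the cost of an inner solve by
$\bar k$ gives the stated number of operations.
\end{proof}

\end{document}
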